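# Group Structure and Dictionary Size in the Exact Classification of Random Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured sparsity is expected to let a small dictionary classify where $l_0$- or $l_1$-based coding cannot. We prove such a separation for exact classification of $C$ random $r$-dimensional subspaces of $\mathbb R^{\alpha r}$, where $\alpha>2$ is fixed and $r\le C\le r^{O(1)}$. The following holds with probability tending to one. *(i)* For every labeled dictionary with at most $\exp(c\log^{4/3}r)$ atoms, the best-correlated atom has the wrong label on some noiseless signal. Thus neither the Lasso nor orthogonal matching pursuit always selects the correct class. The atoms may have arbitrary positions and lengths, and no margin is assumed. *(ii)* For unit atoms lying in their own subspaces, the smallest dictionary whose penalized Hierarchical Lasso codes always stay in the correct block has size $C^{(1+o(1))\log r/\log\alpha}$, provided the ratio of the group weight to the $l_1$ weight is at most $r^{o(1)}$. This size remains superpolynomial while the ratio is $o(\sqrt{r/\log r})$. It equals $Cr$ once the ratio exceeds a constant times $\sqrt r$.

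## I. Introduction

Many classifiers expand a signal in a dictionary and read the label from the atoms that are used. The dictionary may consist of training samples [2], or it may be learned [3], [4]. One purpose of learning is to keep it small. We ask how small it can be, and how the answer depends on the coding rule.

### A. Dictionary Learning for Reconstruction

Learning algorithms alternate between coding and updating the atoms. Coding is usually done by orthogonal matching pursuit (OMP), as in K-SVD [3], or by the Lasso [4]. Mulayoff and Michaeli [5] bound the overcompleteness needed to approximate all signals sparsely. On a union of $C$ subspaces of dimension $r$, however, $Cr$ atoms already represent every signal with $r$ terms. Any further atoms serve to make the coding rule choose the right class.

### B. Dictionary Learning for Classification

Suo, Dao, Srinivas, Monga and Tran [1] code with the Hierarchical Lasso (HiLasso) [6], using one group per class. They argue that this improves on $l_0$ and $l_1$ regularization, especially for small dictionaries. Their sufficient condition for block-structured codes becomes stricter when the group term is added, so it does not itself separate the methods. A separation needs a lower bound that holds for every competing dictionary.

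Sufficient conditions in the subspace model appear in [7]–[9]. The closest work is by You and Vidal [10] and Robinson, Vidal and You [11], who give conditions for a given dictionary to succeed on *every* signal of a subspace. The guarantee for random dictionaries in [10] requires $r\le\sqrt{M/2}$ in ambient dimension $M$. We study the best possible dictionary when $r$ is proportional, or nearly proportional, to $M$.

### C. Contributions and Paper Structure

All results concern at least $r$ random classes, under the model (II.2) below.

- **Arbitrary atoms (Theorem 1).** No maximum of polynomially many labeled affine scores classifies the subspaces exactly. This covers the first atom selected by OMP or the Lasso, and nearest-neighbor rules with freely placed prototypes.
- **Unit atoms in their own subspaces (Theorem 2).** We find the leading constant in the logarithm of the optimal size for the Lasso, and for HiLasso with a subpolynomial weight ratio. For fixed $M/r$, we locate the ratio at which polynomial size becomes possible to within a factor $O(\sqrt{\log r})$.
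- **Rare errors (Theorem 3).** For the same dictionaries and the nearest-atom rule, allowing error probability $\exp(-r^\beta)$, $0<\beta<1$, multiplies the logarithm of the optimal size by $\beta+o(1)$.

Section II describes the model. Section III states and proves the results and discusses their scope. Section IV concludes.

### D. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\Pi_E$ for the orthogonal projection onto $E$, and $[n]=\{1,\dots,n\}$. The letter $c$ denotes positive absolute constants that may change. Logarithms are natural. "With high probability" means with probability tending to one as $r\to\infty$, and $r$ is always assumed large.

## II. Structured Coding for Classification

### A. Block Structure from a Coding Perspective

Let $D=[D_1,\dots,D_C]$ have $K$ atoms in total. The coding step of [1] is

$$\min_a\ \tfrac12\|x-Da\|^2+\lambda\sum_{i=1}^C\Omega(a_i),\qquad \Omega(a)=\Gamma\|a\|_2+\|a\|_1. \tag{II.1}$$

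Here $\lambda>0$, and $\Gamma\ge0$ is the ratio of the two regularization weights. The Lasso is the case $\Gamma=0$. Define

$$g_i(y)=\|D_i^\top y\|_\infty,\qquad h_i(y)=\max_{\Omega(a)\le1}\langle y,D_ia\rangle,$$

and put $g=\max_i g_i$, $h=\max_i h_i$. These are seminorms, and $g_i/(1+\Gamma)\le h_i\le g_i$. The *nearest-atom rule* returns the class maximizing $g_i$. A tie between classes counts as an error.

**Definition 1:** *A dictionary is label consistent if each $D_i$ consists of unit vectors whose span is the class subspace $S_i$. It is perfect if, in addition, every minimizer of (II.1) is supported in block $i$ whenever $x\in S_i$. Let $K_\Gamma$ be the least size of a perfect dictionary. Repeated atoms are allowed.*

The next lemma adapts the universal residual condition of [10], [11] to (II.1).

**Lemma 1:** *A label-consistent dictionary is perfect if $h_j<h_i$ on $S_i\setminus\{0\}$ for all $j\ne i$. Conversely, a perfect dictionary satisfies $h(\Pi_{S_i}y)\le h(y)$ for all $i$ and $y$.*

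**Proof:** A code with residual $y$ is optimal exactly when $h_j(y)\le\lambda$ and $\langle y,D_ja_j\rangle=\lambda\Omega(a_j)$ for all $j$. All minimizers have the same residual.

For $x\in S_i$, solve (II.1) using block $i$ alone. The residual lies in $S_i$, so the hypothesis gives $h_j(y)<\lambda$ for $j\ne i$. This code is therefore optimal, and every minimizer vanishes off block $i$.

Conversely, let $x\in S_i$ have $h_i(x)=\lambda$. Zero is optimal among codes in block $i$. Perfection makes it globally optimal, so $h(x)\le\lambda$. Thus $h=h_i$ on $S_i$, and $h(\Pi_{S_i}y)=h_i(y)\le h(y)$. $\square$

### B. The Random Subspace Model

Let $S_1,\dots,S_C$ be independent uniformly random $r$-dimensional subspaces of $\mathbb R^M$, where $M=\alpha r$. For fixed $\alpha_0>2$ and $\kappa\ge1$, assume

$$\alpha_0\le\alpha=r^{o(1)},\qquad r\le C\le r^\kappa. \tag{II.2}$$

Put $P_i=\Pi_{S_i}$ and $H_i=\alpha P_i-I$. Then $\mathbb EH_i=0$, $\mathbb EH_i^2=(\alpha-1)I$ and $\|H_i\|\le\alpha$. Each $P_i$ is a fixed projection conjugated by an independent Haar rotation. We use three published facts.

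**(T1)** [12, Thm. 5.17]. Let $\varphi$ be a function of independent Haar elements of $SO(M)$ that is $b$-Lipschitz for the $l_2$-sum of the Frobenius metrics. Then $\Pr(\varphi\ge\mathbb E\varphi+t)\le e^{-cMt^2/b^2}$. Hence $\|\varphi-\mathbb E\varphi\|_{L^p}\le cb\sqrt{p/M}$ for $p\ge2$.

**(T2)** [13, Thm. 1.3]. For independent centered symmetric $n\times n$ matrices of norm at most 2, the average of $C$ of them has norm at least $t$ with probability at most $2ne^{-Ct^2/32}$.

**(T3)** [14, Thm. II.13]. The singular values of an $n\times r$ standard Gaussian matrix, $n\ge r$, lie within $\sqrt r+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$.

**Lemma 2:** *With high probability, $\mu:=\max_{i\ne j}\|P_iP_j\|\le\alpha^{-c_0}$, where $c_0\in(0,1)$ depends only on $\alpha_0$.*

**Proof:** Represent $S_j$ as the range of a Gaussian matrix, split into blocks along $S_i$ and $S_i^\perp$. Apply (T3) to both blocks with $t=\sqrt r\min\{1,(\sqrt{\alpha_0-1}-1)/2\}$. The tangent of the smallest principal angle is then at least $(\sqrt{\alpha-1}-1)/6$. This gives the bound, and the failure probabilities sum to $o(1)$. $\square$

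## III. Theoretical Analysis

### A. Performance Analysis for Arbitrary Dictionaries

Let $\mathcal A$ be a finite set of affine functions $f(x)=\langle d_f,x\rangle+b_f$. A *winner* at $x$ is a member of $\mathcal A$ with the largest value there.

**Theorem 1:** *There is an absolute constant $c_*>0$ with the following property. Assume (II.2), and let $A=A(r)\ge1$ be an integer with*

$$A^2(A+\log\alpha)\le c_*\log r.$$

*With high probability, every nonempty set $\mathcal A$ of at most $r^A$ affine functions has a member that is the unique winner at some unit vector of $S_i$, for at least nine tenths of the classes $i$.*

The set $\mathcal A$ may depend on the subspaces in any way. Under (II.2) one can take $A\to\infty$. For fixed $\alpha$, one can take $A$ of order $\log^{1/3}r$.

Apply the theorem to the signed atoms of a dictionary with $2K\le r^A$. One atom $d$ then has the largest correlation with some signals from most of the classes, although it carries only one label. On such a signal from another class, OMP can select $d$ first. If the signal is scaled so that its correlation with $d$ is just above $\lambda$, the Lasso has a nonzero solution supported on $d$ alone. If the atoms are distinct up to sign, both outcomes are forced.

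The difficulty is that differences between atoms may occur at widely different scales. The proof uses two properties.

*(i)* Averaging property: a small family of linear forms is nearly blind to long random products of the $H_i$.

*(ii)* Reduction property: most possible winners can be eliminated on a region that tolerates a typical displacement from $x$ to $x+H_ix\in S_i$.

**Averaging property:** For $w\in[C]^\ell$, let $H_w=H_{w_\ell}\cdots H_{w_1}$. We write $\mathbb E_w$ and $\mathbb E_i$ for uniform averages with the subspaces held fixed. The use of tensor powers below is borrowed from tensor product expanders [15].

**Lemma 3:** *Let $p\ge2$ be even. With probability at least $1-4M^{-2}$, all unit vectors $n,v$ satisfy*

$$\big(\mathbb E_{w\in[C]^p}\langle n,H_wv\rangle^p\big)^{1/p}\le c\alpha^p\sqrt{\frac{p\log M}{r}},\qquad \big(\mathbb E_i\langle n,H_iv\rangle^2\big)^{1/2}\le c\alpha\Big(\frac{\log M}{r}\Big)^{1/4}.$$

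**Proof:** Put $Y_i=H_i/\alpha$, $\mathcal K=C^{-1}\sum_iY_i^{\otimes p}$, $\bar{\mathcal K}=\mathbb EY_1^{\otimes p}$ and $\Delta=\mathcal K-\bar{\mathcal K}$. By (T2), $\|\Delta\|\le8\sqrt{p\log M/r}$ except with probability $2M^{-p}$. By (T1), for $\|u\|,\|u'\|\le1$,

$$\langle u^{\otimes p},\bar{\mathcal K}u'^{\otimes p}\rangle=\mathbb E\langle u,Y_1u'\rangle^p\le(cp/M)^{p/2}.$$

Expand

$$\mathcal K^p=\Delta^p+\sum_{a=0}^{p-1}\Delta^a\bar{\mathcal K}\mathcal K^{p-1-a}.$$

The vector $\Delta^an^{\otimes p}$ is a signed mixture, of total mass at most $2^a$, of vectors $u^{\otimes p}$ with $\|u\|\le1$. The vector $\mathcal K^{p-1-a}v^{\otimes p}$ is an ordinary mixture of such vectors. Therefore

$$\mathbb E_w\langle n,Y_wv\rangle^p=\langle n^{\otimes p},\mathcal K^pv^{\otimes p}\rangle\le\|\Delta\|^p+2^p(cp/M)^{p/2}.$$

This proves the first bound. For the second, use tensor power 2 and a single factor $\mathcal K=\Delta+\bar{\mathcal K}$. $\square$

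For the rest of this subsection, set

$$p=4(A+1),\quad J=40A,\quad Z_j=10^{5(J+1-j)},\quad B=(Z_0\alpha)^{4p}.$$

Since $\log B^{2J+2}=O(A^2(A+\log\alpha))$, we can choose $c_*$ so that

$$B^{2J+2}\le r^{1/1000}. \tag{III.1}$$

Fix subspaces satisfying Lemma 3. For a seminorm $\sigma$, define $\sigma_\ell(v)=\mathbb E_{w\in[C]^\ell}\,\sigma(H_wv)$, with $\sigma_0=\sigma$. Then $\mathbb E_{w\in[C]^\ell}\,\sigma_s(H_wv)=\sigma_{s+\ell}(v)$.

Call $\sigma$ *simple* if it is the maximum of at most $r^{A+1}$ absolute values of linear forms, each of norm at most $r^{1/1000}$. Bound this maximum by the $l_p$-norm and apply Lemma 3 to the last $p$ factors of $H_w$. For simple $\sigma$, $\|v\|\le1$ and $p\le\ell\le2p$, this gives

$$\sigma_\ell(v)\le c\alpha^{2p}r^{1/1000-1/4}\sqrt{p\log M}\le Z_0^{-\ell}. \tag{III.2}$$

The second bound of Lemma 3 is at most $r^{-1/5}$. Summing over an orthonormal basis, every subspace $W$ of dimension at most $r^{1/10}$ satisfies

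$$\mathbb E_i\|\Pi_WH_iv\|^2\le r^{-3/10}\|v\|^2,\qquad \mathbb E_i\|\Pi_WH_i\Pi_W\|_F^2\le r^{-1/5}. \tag{III.3}$$

**Reduction property:** We track a region together with its possible winners.

**Definition 2:** *A state of order $j\le J$ consists of a point $x$, a linear subspace $E$, a seminorm $\sigma$ and a set $\mathcal B\subseteq\mathcal A$ such that:*

*(a) The members of $\mathcal A$ have distinct restrictions to $x+E$. If $z\in E$ and $\sigma(z)\le1$, all winners at $x+z$ lie in $\mathcal B$.*

*(b) $\|x\|\le B^{j-J-1}$ and $\operatorname{codim}E\le jr^{1/10}/J$. The seminorm $\sigma$ is the maximum of at most $jr^A$ absolute values of linear forms of norm at most $B^{J+1+j}$.*

*(c) $\sigma_\ell(x)\le Z_j^{-\ell}$ for $1\le\ell<p$.*

By (III.2), condition (c) extends to $1\le\ell\le2p$.

**Lemma 4:** *Given a state of order $j<J$ with $|\mathcal B|>1$, there is a state of order $j+1$ whose set $\mathcal B'$ is a singleton or satisfies $|\mathcal B'|\le r^{-1/40}|\mathcal B|$.*

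**Proof:** Put $\rho=B^{-(J+1+j)}(Z_0\alpha)^{-3p}$ and $Z=Z_j/1000$. Note that $2/\rho\le B^{J+2+j}\le r^{1/1000}$.

**Step 1: Move to a generic point.** Add to $x$ a vector of $E$ of norm at most $\rho$, and keep the name $x$, so that

$$|f(x)-f'(x)|\ge r^{-2A-2}\|\Pi_E(d_f-d_{f'})\|\quad\text{for all }f,f'\in\mathcal A. \tag{III.4}$$

A uniform point of that ball works with positive probability, because its one-dimensional marginals have density at most $\sqrt M/\rho$. By (a), the values $f(x)$ are now all distinct.

Consider the pairs

$$\mathcal P=\{(x,\ell):1\le\ell\le2p\}\cup\{(v,\ell):\|v\|\le\rho,\ 0\le\ell\le2p\}.$$

Pairs of the second kind have $Z^\ell\sigma_\ell(v)\le(Z_0\alpha)^{-p}\le10^{-5}$. In particular, the move just made has $\sigma$-size at most $10^{-5}$. Together with (c), this gives

$$Z^\ell\sigma_\ell(v)\le1.01\cdot10^{-3}\quad\text{for }(v,\ell)\in\mathcal P. \tag{III.5}$$

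Let $f_0\in\mathcal B$ be the winner at $x$. For $f\in\mathcal B\setminus\{f_0\}$, put $\delta_f=f_0(x)-f(x)>0$. Below, $f$ ranges over this set.

**Step 2: Remove shared directions.** This step is in the spirit of radial isotropy [16]. For a subspace $E'\subseteq E$, put $n_f=\Pi_{E'}(d_f-d_{f_0})$, and call $f$ *near* if $\delta_f<\|n_f\|$. We find $E'$ such that

$$\sum_{f\text{ near}}\frac{\langle e,n_f\rangle^2}{\|n_f\|^2}\le r^{-1/20}|\mathcal B|\quad\text{for every unit }e. \tag{III.6}$$

Start with $E'=E$. If (III.6) fails, it fails for some $e\in E'$, and we replace $E'$ by $E'\cap e^\perp$. Consider the potential

$$\sum_f\big(1+\log(\|n_f\|^2/\delta_f^2)\big)_+.$$

No term increases. If $f$ is near and $s=\langle e,n_f\rangle^2/\|n_f\|^2$, its term falls by at least $\min\{1,-\log(1-s)\}\ge s$. Each replacement therefore lowers the potential by at least $r^{-1/20}|\mathcal B|$. By (III.4), the potential starts at no more than $|\mathcal B|(1+(4A+4)\log r)$. The process stops within $r^{1/10}/J$ replacements.

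**Step 3: Choose a scale.** For $t\ge0$, define

$$\tau(v)=\max_f\frac{|\langle v,n_f\rangle|}{\delta_f+t},\qquad \Theta(t)=\max_{(v,\ell)\in\mathcal P,\ \ell<p}Z^\ell\tau_\ell(v).$$

The function $\Theta$ is continuous and tends to zero as $t\to\infty$. If $\Theta(0)\le1$, take $t=0$. Otherwise take $t>0$ with $\Theta(t)=1$.

The pairs with $\ell=0$ give

$$\|n_f\|\le(\delta_f+t)/\rho. \tag{III.7}$$

Thus $\tau$ is simple. By (III.2), $Z^\ell\tau_\ell(v)\le1$ on all of $\mathcal P$.

**Step 4: Choose a displacement.** If $t=0$, put $u=0$. Otherwise choose a pair $(v,\ell)$ attaining $\Theta(t)$. When $\ell=0$, we may take $v\in E'$. For uniform $w\in[C]^\ell$, let

$$U=\Pi_{E'}Z^\ell H_wv.$$

Since all $n_f$ lie in $E'$, we have $\mathbb E_w\tau(U)=1$.

By (III.3), the projection changes $Z^\ell H_wv$ by at most $r^{-3/20}(Z\alpha)^p$ in expected norm. By (III.1), its expected effect on $Z^s\sigma_s$ or $Z^s\tau_s$ is at most $r^{-1/10}$ for $0\le s<p$. Since $(v,\ell+s)\in\mathcal P$, we obtain

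$$Z^s\,\mathbb E_w\tau_s(U)\le2,\qquad 1000Z^s\,\mathbb E_w\sigma_s(U)\le2.$$

Comparing expectations, some outcome satisfies

$$1+\sum_{s=0}^{p-1}(Z/2)^s(\tau_s+1000\sigma_s)(U)\le9\tau(U).$$

Set $u=\pm2U/\tau(U)$, choosing the sign so that $\langle u,n_{f_*}\rangle=2(\delta_{f_*}+t)$ for some $f_*$. Then

$$(\tau_s+1000\sigma_s)(u)\le18(2/Z)^s\quad(0\le s<p),\qquad \|u\|\le18(Z\alpha)^p\max\{\|x\|,\rho\}. \tag{III.8}$$

In particular, $\|u\|\le1/2$.

**Step 5: Verify the new state.** Take the point $x+u$, the subspace $E'$ and the seminorm $\sigma'=2\max\{\sigma,\tau\}$. Condition (b) follows from Step 2, (III.7) and (III.8). For (c) and $1\le s<p$,

$$\sigma'_s(x+u)\le4Z^{-s}+36(2/Z)^s\le(100/Z)^s=Z_{j+1}^{-s}.$$

The new flat contains $x$, so the restrictions to it are distinct. Let $z\in E'$ have $\sigma'(z)\le1$. The displacement of $x+u+z$ from the original center has $\sigma$-size at most $10^{-5}+0.018+0.5<1$. All winners there thus lie in $\mathcal B$. Moreover,

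$$(f-f_0)(x+u+z)=-\delta_f+\langle u+z,n_f\rangle,\qquad |\langle z,n_f\rangle|\le(\delta_f+t)/2.$$

If $t=0$, these differences are negative, and we take $\mathcal B'=\{f_0\}$.

If $t>0$, take

$$\mathcal B'=\{f:|\langle u,n_f\rangle|>(\delta_f+t)/2\}.$$

The difference exceeds $t$ for $f_*$ and is at most $t$ on $\mathcal B\setminus\mathcal B'$, so (a) holds. Every $f\in\mathcal B'$ is near, because $\|u\|\le1/2$. By (III.7), it also satisfies $|\langle u,n_f\rangle|>\rho\|u\|\|n_f\|$. Now (III.6) gives

$$|\mathcal B'|\le\rho^{-2}r^{-1/20}|\mathcal B|\le r^{-1/40}|\mathcal B|.\qquad\square$$

**Proof of Theorem 1:** Start with $x=0$, $E=\mathbb R^M$, $\sigma=0$ and $\mathcal B=\mathcal A$. At most $J$ applications of Lemma 4 give a state with $\mathcal B=\{f\}$. It has $\sigma_1(x)\le10^{-5}$ and $\|x\|\le1/B$.

Put $W=E^\perp$. By (III.3) and Markov's inequality, at least nine tenths of the classes satisfy

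$$\sigma(H_ix)\le\tfrac14,\qquad\|\Pi_WH_ix\|\le10r^{-3/20},\qquad\|\Pi_WH_i\Pi_W\|\le\tfrac12.$$

For such a class, solve $\omega+\Pi_WH_i\omega=\Pi_WH_ix$ with $\omega\in W$. Then $\|\omega\|\le20r^{-3/20}$. The point

$$y=(I+H_i)(x-\omega)=\alpha P_i(x-\omega)$$

lies in $S_i$ and satisfies $y-x\in E$, $\sigma(y-x)\le1/2$ and $\|y\|<1$.

The space $S_i\cap E$ has dimension at least $r/2$. A uniform unit vector $e$ in it has $\mathbb E\sigma(e)\le cr^{1/1000}\sqrt{A\log r/r}$, so we can choose one with $\sigma(e)\le1/4$. Choose $s\in[0,2]$ with $\|y+se\|=1$. By (a), $f$ is the unique winner at $y+se\in S_i$. $\square$

### B. Performance Analysis for Label-Consistent Dictionaries

Put

$$m=\frac{\log r}{\log\alpha},\qquad\Lambda=m\log C.$$

Under (II.2), $m\to\infty$. The auxiliary symbols of Section III-A are now free for reuse.

**Theorem 2:** *Assume (II.2), and let $\Gamma=\Gamma(r)\ge0$. With high probability:*

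*(i) $\log K_\Gamma\le(1+o(1))\Lambda$. If $1+\Gamma=r^{o(1)}$, then $\log K_\Gamma=(1+o(1))\Lambda$.*

*(ii) If $1+\Gamma\le r^{1/2-\epsilon}$ for a fixed $\epsilon>0$, then*

$$\log K_\Gamma\ge(2\epsilon-o(1))\frac{\log C\,\log r}{\log(9\alpha)}.$$

*If $\alpha$ is fixed and $\Gamma=o(\sqrt{r/\log r})$, then $\log K_\Gamma/\log r\to\infty$.*

*(iii) If $\Gamma\ge c_1\sqrt r$, where $c_1$ depends only on $\alpha_0$, then $K_\Gamma=Cr$. Any choice of orthonormal bases is perfect.*

**Theorem 3:** *Assume (II.2), and fix $0<\beta<1$. Let $K(\beta)$ be the least size of a label-consistent dictionary whose nearest-atom rule errs with probability at most $\exp(-r^\beta)$ on a uniform unit vector of each $S_i$. With high probability, $\log K(\beta)=(\beta+o(1))\Lambda$.*

The lower bounds use a representation property and a growth property. The upper bounds use a closure property.

**Representation property:** Let $1\le L=O(\log r)$ and $q=\lfloor C/(c_2L^3)\rfloor$, where $c_2$ is a large absolute constant. Thus $q=C^{1-o(1)}$.

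A *partial word* $\omega$ is a map from a subset of $[L]$ to $[q]$. Let $\mathbb F$ be the Euclidean space with an orthonormal basis $(e_\omega)$ indexed by partial words. Put $G_i=H_i/\sqrt{\alpha-1}$. A unit vector $v\in S_1$ and an injection $\iota:[L]\times[q]\to\{2,\dots,C\}$ define a linear map $\pi:\mathbb F\to\mathbb R^M$. The vector $\pi e_\omega$ is obtained by applying the matrices $G_{\iota(t,\omega_t)}$ to $v$ in increasing order of $t$.

The next lemma combines Maurey's sampling argument [17] with a duality argument of the kind described in [18].

**Lemma 5:** *Fix a finite set $\mathcal T\subset\mathbb F\setminus\{0\}$ with $L^2\log(2|\mathcal T|)=o(r)$. With high probability, for every unit $d_0\in S_1$ there are $v,\iota$ with $\langle v,d_0\rangle\ge1/2$ and the following property. Every unit $d\in\mathbb R^M$ has a representative $\hat d\in\mathbb F$ with $\|\hat d\|\le8$ and*

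$$|\langle d,\pi F\rangle-\langle\hat d,F\rangle|\le\nu\|F\|\quad(F\in\mathcal T),\qquad\nu=cL\sqrt{\log(2|\mathcal T|)/r}.$$

*In particular, $\|\pi F\|\le9\|F\|$ on $\mathcal T$.*

**Proof:**

**Step 1: Moments.** Condition on $S_1$ and fix $v,\iota$. For fixed vectors $u_j$ and distinct classes $j$, put $\varphi=\|u_0+\sum_jG_ju_j\|$ and $V^2=\|u_0\|^2+\sum_j\|u_j\|^2$. Then $\mathbb E\varphi^2=V^2$, and $\varphi$ is $2\sqrt{2\alpha}\,V$-Lipschitz in the rotations. By (T1), $\|\varphi\|_{L^p}\le(1+1/L)V$ for $p=cr/L^2$ with $c$ small.

Split any $F\in\mathbb F$ according to its letter at position $L$, or the absence of one. Apply this estimate conditionally on the earlier positions, and then use Minkowski's inequality in $L^{p/2}$. Induction on the positions gives $(\mathbb E\|\pi F\|^p)^{1/p}\le e\|F\|$. Hence

$$\Pr(\|\pi F\|>8\|F\|)\le e^{-p}.$$

**Step 2: Uniformity.** Let $\mathcal T'=\{\pm F/\|F\|:F\in\mathcal T\}$ and $s=\lfloor p/(2\log(2|\mathcal T|))\rfloor$. Except with probability $e^{-p/2}$, the bound $\|\pi F\|\le8\|F\|$ holds for all sums of $s$ elements of $\mathcal T'$.

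By the choice of $q$, there are $\lceil4r/p\rceil$ injections with disjoint ranges. They all fail with probability at most $e^{-2r}$. Take a union bound over a 1-net of the unit sphere of $S_1$, of size at most $3^r$. Every net point then has a successful injection, and some net point has inner product at least $1/2$ with $d_0$.

**Step 3: Duality.** Write $\Phi\in\operatorname{conv}\mathcal T'$ as the mean of a random element of $\mathcal T'$. Averaging $s$ independent copies gives $\|\pi\Phi\|\le8(\|\Phi\|+s^{-1/2})$. The minimax theorem yields

$$\min_{\|\hat d\|\le8}\max_{\Phi\in\operatorname{conv}\mathcal T'}\big(\langle d,\pi\Phi\rangle-\langle\hat d,\Phi\rangle\big)=\max_\Phi\big(\langle d,\pi\Phi\rangle-8\|\Phi\|\big)\le8/\sqrt s.\qquad\square$$

**Growth property:** Approximate invariance under the projections forces $h$ to grow along suitable products.

**Lemma 6:** *Fix $0<\beta\le1$. Let $1+\Gamma=r^{o(1)}$ and $0\le\xi\le r^{-\beta/2+o(1)}$. With high probability, every label-consistent dictionary satisfying*

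$$h(P_iy)\le h(y)+\xi\|y\|\quad\text{for all }i,y \tag{III.9}$$

*has $\log K\ge(\beta-o(1))\Lambda$.*

**Proof:** Fix $0<\theta<1/10$ and set

$$z=\alpha^\theta,\quad b=z\sqrt{\alpha-1},\quad L=\lceil6m/\theta\rceil,\quad n=\lfloor(1-4\theta)\beta m\rfloor,$$

$$N=\lceil(1+\Gamma)^2\log^2r\rceil,\qquad\eta=r^{-1}(1+b)^{-L}.$$

Since $\eta\ge r^{-O_\theta(1)}$, there is a fixed integer $k$ with $64/\eta^2\le q^{\theta(k+1)}$. We suppose that $K\le q^{(1-\theta)n}$ and derive a contradiction. Letting $\theta\to0$ then proves the lemma.

**Step 1: Two facts about $h$.** Let $y_\pm=(I\pm zH_i)y$. Direct calculation gives

$$(1+z)y=y_-+\frac{z\alpha}{1+z(\alpha-1)}P_iy_+.$$

The fraction is at most $2z/(1+z)$. By (III.9),

$$\max_\pm h(y_\pm)+\xi\|y_+\|\ge\frac{(1+z)^2}{1+3z}h(y)\ge z^{1/4}h(y). \tag{III.10}$$

The last inequality follows by comparing logarithmic derivatives for $z\ge1$.

Next, $h(y)$ is attained to within a factor $1+1/\log r$ using at most $N$ atoms of one class. Indeed, assume $h(y)>0$. A maximizer $a$ uses only atoms with $|\langle y,d\rangle|\ge h(y)$, since deleting any other nonzero coordinate would make $\langle y,D_ia\rangle-h(y)\Omega(a)$ positive. If it uses more than $N$ atoms, equal signed weights on $N$ of them give a value of at least $h(y)/(1+\Gamma/\sqrt N)$.

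**Step 2: The test family.** For $w\in[q]^L$, signs $\varepsilon_1,\dots,\varepsilon_L$ and a family $\mathcal J$ of subsets of $[L]$, put

$$F(\mathcal J)=\sum_{Q\in\mathcal J}b^{|Q|}\Big(\prod_{t\in Q}\varepsilon_t\Big)e_{w|_Q}.$$

Starting from $\mathcal J_0=\{\emptyset\}$, define

$$\mathcal J_t'=\mathcal J_{t-1}\cup\{Q\cup\{t\}:Q\in\mathcal J_{t-1}\},$$

$$\mathcal J_t=\{Q\in\mathcal J_t':|Q\setminus R|\le k\text{ for some }R\in\mathcal R_t\}.$$

Here $\mathcal R_t$ is any list of $N$ subsets of $[L]$, each of size at most $n$.

Let $\mathcal T$ contain all the resulting $F(\mathcal J_t)$ and $F(\mathcal J_t')$. Then $\log|\mathcal T|=O(L\log C+NL^2)=r^{o(1)}$. Since $1+b^2\le\alpha^{1+2\theta}$, every test satisfies

$$\|F\|^2\le N(1+b^2)^{n+1}(1+Lb^2)^k\le r^{(1-\theta)\beta}. \tag{III.11}$$

Apply Lemma 5 with $d_0$ an atom of class 1. We have $\nu=r^{-1/2+o(1)}$.

**Step 3: Choose a word.** Call a partial word *heavy* for an atom $d$ if its coefficient in $\hat d$ has absolute value at least $\eta$. Each atom has at most $q^{\theta(k+1)}$ heavy partial words.

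Given $w$, build $R(d)\subseteq[L]$ from the empty set. Whenever a heavy restriction of $w$ has more than $k$ positions outside $R(d)$, add all its positions.

If this ends with $u$ positions, it has used at most $u/(k+1)$ heavy partial words. There are at most $q^{\theta u}$ such lists, padding with repetitions if needed. Each agrees with a uniform $w$ with probability at most $q^{-u}$. Since $K\sum_{u>n}q^{-(1-\theta)u}<1$, we can fix $w$ with $|R(d)|\le n$ for every atom.

**Step 4: Iterate.** Write $y_t=\pi F(\mathcal J_t)$, so $y_0=v$. Then

$$y_t':=\pi F(\mathcal J_t')=(I+\varepsilon_tzH_{\iota(t,w_t)})y_{t-1}.$$

Choose $\varepsilon_t$ to attain the maximum in (III.10). Choose at most $N$ atoms that nearly attain $h(y_t')$, as in Step 1, and let $\mathcal R_t$ list their sets $R(d)$.

No discarded term is heavy for any of these atoms. Each of them therefore satisfies

$$|\langle d,y_t'-y_t\rangle|\le2\nu r^{(1-\theta)\beta/2}+\eta(1+b)^L.$$

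Since $\Omega(a)\le1$ implies $\|a\|_1\le1$, (III.10) and (III.11) give

$$h(y_t)\ge z^{1/5}h(y_{t-1})-r^{-\theta\beta/3}.$$

We have $z\ge2^\theta$ and $h(y_0)\ge1/(2+2\Gamma)=r^{-o(1)}$. By induction, $h(y_t)\ge z^{1/6}h(y_{t-1})$. Thus $h(y_L)\ge r^{1-o(1)}$. This contradicts $h(y_L)\le\|y_L\|\le9\sqrt r$. $\square$

**Closure property:** Enlarging a polytope by matrix products is a standard construction for the joint spectral radius [19]. Here we must also keep the atoms on the unit sphere and count the products sharply.

**Lemma 7:** *Fix $\beta'>0$. With high probability, there are $T=O(\log r)$ and a label-consistent dictionary with $\log K\le(\beta'+o(1))\Lambda$ that has the following property. For each $i$ and each atom $d$ of another class, there is a vector $\zeta$ of norm at most $r^{-\beta'/2+o(1)}$ such that, for all $x\in S_i$,*

$$|\langle x,d\rangle|\le(1-1/T)g_i(x)+|\langle x,\zeta\rangle|,\qquad g_i(x)\ge\frac{\|x\|}{2\sqrt r}. \tag{III.12}$$

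**Proof:** Set $n=\lceil\beta'm\rceil$, $T=\lceil n/c_0\rceil$ and $\gamma=(1-1/T)^{-2}$. Choose an orthonormal basis of each subspace, depending only on that subspace.

**Step 1: Decay along paths.** A path is a sequence of classes $(i_0,\dots,i_t)$ whose consecutive entries differ. Call it *short* if $t\le T$ and it visits at most $n$ classes.

Follow a basis vector of $S_{i_0}$ through the successive projections. When a class is visited for the first time, its projection is independent of the current vector. By (T1), it multiplies the norm by at most $(1+1/T)/\sqrt\alpha$, except with probability $e^{-cr/T^2}$. A union bound covers all $\exp(O(\log^2r))$ choices of a basis vector and a path with $t\le T+1$.

Such a path that is not short has either $n$ first visits after its start, or $T+1$ steps. Using Lemma 2 in the second case, its final vector has norm at most $e\alpha^{-n/2}$.

**Step 2: Unit vectors.** Take a short path and a basis vector $v_0$ of $S_{i_0}$. For $s\ge1$, let $v_s$ be the first basis vector of $S_{i_s}$. Let $\mathcal U$ be the set of unit vectors of the form

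$$\sum_{s=0}^ta_s\gamma^{t-s}P_{i_t}\cdots P_{i_{s+1}}v_s,\qquad|a_s|\le2. \tag{III.13}$$

Let $X_i$ be the convex hull of all these sets for paths ending at $i$. It contains the signed basis of $S_i$.

Let $d$ be a unit vector (III.13), and let $i\ne i_t$. Append $i$ to the path. In $\gamma P_id$, discard the terms whose suffix $(i_s,\dots,i_t,i)$ is not short. Since $\gamma^{T+1}=O(1)$, their sum has norm $O(T\alpha^{-n/2})$.

The remainder $d'$ has norm at most $\gamma\mu+o(1)<1$. The line through $d'$ parallel to the first basis vector of $S_i$ meets the unit sphere on both sides of $d'$, within distance 2. Both intersection points have the form (III.13) for the longest short suffix. Hence $d'\in X_i$.

**Step 3: Discretization.** Each $\mathcal U$ is symmetric and spans at most $T+1$ dimensions. Choose a $1/T$-net of $\mathcal U$ for the norm whose unit ball is $\operatorname{conv}\mathcal U$. It can be taken to have at most $(2T+1)^{T+1}$ points, and its convex hull contains $(1-1/T)\operatorname{conv}\mathcal U$.

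Use these points as atoms. Then $\operatorname{conv}(\pm D_i)\supseteq(1-1/T)X_i$. Together with Step 2 and the value of $\gamma$, this proves (III.12). Finally,

$$K\le r(T+1)C^n\big(n(2T+1)\big)^{T+1}=C^{n+o(m)}.\qquad\square$$

**Proof of Theorem 2:**

*(iii)* For orthonormal bases and a unit $y\in S_i$, we have $h_i(y)\ge1/(\Gamma+\sqrt r)$ and $h_j(y)\le\mu/\Gamma$ for $j\ne i$. Lemma 1 applies when $\Gamma>\mu\sqrt r/(1-\mu)$, and Lemma 2 supplies $c_1$. Fewer than $Cr$ atoms cannot be label consistent.

*(i)* The lower bound follows from Lemmas 1 and 6, with $\beta=1$ and $\xi=0$.

For the upper bound, we may assume $\Gamma<c_1\sqrt r$ by (iii). Apply Lemma 7 with any fixed $\beta'>1$. Then $g_j\le(1-\frac1{2T})g_i$ on $S_i$ for $j\ne i$. Repeat each atom $\lceil(2T\Gamma)^2\rceil+1$ times. Equal weights on the copies give $h_i\ge g_i/(1+\frac1{2T})$, while $h_j\le g_j$. Lemma 1 shows that this dictionary is perfect. Repetition adds only $O(\log r)=o(\Lambda)$ to $\log K$. Let $\beta'\downarrow1$.

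*(ii)* Let $D$ be perfect. Lemma 1 and the identity

$$y=-H_iy+\frac{\alpha}{\alpha-1}P_iH_iy$$

give $h(H_iy)\ge h(y)/3$. Apply Lemma 5 to $\mathcal T=\{e_w:w\in[q]^L\}$ and an atom of class 1, so that $\nu=O(\sqrt{L^3\log r/r})$. For every $w$,

$$g(\pi e_w)\ge h(\pi e_w)\ge\eta:=\frac{(9\alpha)^{-L/2}}{2+2\Gamma}.$$

Suppose $\eta\ge\max\{2\nu,r^{-1/2}\}$. Then every $w$ has a coefficient of absolute value at least $\eta/2$ in some $\hat d$. One atom accounts for at most $256/\eta^2$ words, so $K\ge q^L/(256r)$.

For the first claim, the supposition holds with $L=\lfloor2\epsilon'\log r/\log(9\alpha)\rfloor$ for each fixed $0<\epsilon'<\epsilon$. For the second, it holds for each fixed $L$. $\square$

**Proof of Theorem 3:** For the upper bound, apply Lemma 7 with $\beta'>\beta$. By (III.12), an error at a unit vector requires $|\langle x,\zeta\rangle|\ge1/(2T\sqrt r)$ for one of at most $K$ vectors $\zeta$. By concentration on the sphere, this has probability at most $2K\exp(-r^{\beta'-o(1)})\le\exp(-r^\beta)$. Let $\beta'\downarrow\beta$.

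For the lower bound, we may assume $\log K\le\Lambda$. Let $\chi$ be a standard Gaussian vector in $S_i$, and let $y\in S_i$ have $\|y\|^2=r^\beta/2$. By Cauchy–Schwarz applied to the Gaussian likelihood ratio, the error probability at $y+\chi$ is at most $\exp((\|y\|^2-r^\beta)/2)=o(1)$. Also, $g(\chi)\le\sqrt{2\log(8K)}$ with probability at least $3/4$. Some outcome therefore gives

$$g(y)\le g_i(y+\chi)+g(\chi)\le g_i(y)+2\sqrt{2\log(8K)}.$$

By homogeneity, (III.9) holds with $\Gamma=0$ and $\xi=r^{-\beta/2+o(1)}$. Apply Lemma 6. $\square$

### C. Remark

For $M=4r$ and $C=r$, the results read as follows.

| Coding rule | Atoms | Size needed to always select the correct class |
|---|---|---|
| Lasso or OMP | arbitrary | at least $\exp(c\log^{4/3}r)$ |
| HiLasso, any fixed $\Gamma\ge0$ | label consistent | $r^{(1+o(1))\log_4r}$ |
| HiLasso, $\Gamma\ge c_1\sqrt r$ | label consistent | $r^2$ |

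Theorem 2(iii) is elementary and is in the spirit of block-sparse recovery [8]. The separation comes from the lower bounds. They also give a reason to scale the group weight by the square root of the group size, as is customary [20]. Lower bounds for invariant polytopes of specially constructed matrices in fixed dimension were proved in [21] by different methods.

The results have three limits. First, Theorems 1 and 2 demand success on every signal and do not bound the error on typical data. Theorem 3 addresses small error probabilities only for label-consistent dictionaries. Second, the lower bounds concern OMP, the nearest-atom rule and the penalized program (II.1). They are not asserted for the equality-constrained program in Section III of [1]. Third, the bases in Theorem 2(iii) can be computed from $r$ independent samples per class, but we do not claim that alternating minimization finds them.

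## IV. Conclusion

For polynomially many random subspaces satisfying (II.2), HiLasso with a sufficiently large group weight selects the correct class using one basis per class. With high probability, the Lasso and OMP cannot match this with any dictionary of polynomial size, however it is learned. For label-consistent dictionaries we determined the leading exponent of the required size. For arbitrary atoms and fixed $\alpha$, the logarithm of the optimal size lies between constant multiples of $\log^{4/3}r$ and $\log^2r$. Closing this gap remains open.
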